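\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\newcommand{\e}{{\bf E}}
\newcommand{\prob}{{\bf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\Tan}{\mathsf{T}}
\newcommand{\Ch}{\mathsf{C}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Exact forward propagation of gradients through chaos: optimizing over the stationary distribution of the stochastic Navier--Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The forward propagation algorithm of Wang and Sirignano estimates the gradient of a stationary average from the derivative of the state with respect to the parameters. For chaotic dynamics this derivative grows exponentially. We construct a replacement which has exactly the same mean at every time and whose moments, up to any prescribed order, are bounded uniformly in time. It is stored in two state vectors, whatever the number of parameters, and it needs no truncation window, finite-difference step or contracting coupling. The construction applies to the two-dimensional Navier--Stokes equations at every positive viscosity, with noise in as few as four Fourier modes. It estimates the gradient of a stationary average with mean square error $O(1/T)$ from a run of length $T$. The resulting online optimization algorithm converges at the rates of stochastic gradient descent with independent unbiased gradients. The proof rests on a cycle of two exact conversions, from tangent vectors to pairs of solutions and back, which we show to be contracting.
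\end{abstract}

\section{Introduction}

Let $X^\theta_t$ take values in a separable Hilbert space $H$, with norm $|\cdot|$, and solve
\begin{equation}\label{sde}
dX^\theta_t=\mu(X^\theta_t,\theta)\,dt+\sigma(\theta)\,dW_t,\qquad X^\theta_0=x,
\end{equation}
where $\theta\in\R^\ell$ and $W$ is a Brownian motion in $\R^d$. We suppose that \eqref{sde} has a stationary distribution $\pi_\theta$. The problem, posed by Wang and Sirignano \cite{WS1}, is to minimize
\begin{equation}\label{objective}
J(\theta)=(F(\theta)-\beta)^2,\qquad F(\theta)=\int f\,d\pi_\theta,
\end{equation}
during a single simulation. A sum of such squares is treated term by term.

Our main example is two-dimensional turbulence. Here $H$ consists of the mean-zero functions in $L^2((\R/2\pi\mathbb Z)^2)$, and $X$ is the vorticity:
\begin{equation}\label{ns}
dX=\Big(\nu(\theta)\Delta X-\mathcal KX\cdot\nabla X+\sum_{j=1}^d g_j(\theta)e_j\Big)dt+\sum_{j=1}^d\sigma_j(\theta)e_j\,dW^j .
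\end{equation}
The velocity $\mathcal KX$ is given by the Biot--Savart law. The $e_j$ are the sines and cosines whose wave vectors lie in a fixed finite set containing $(1,0)$ and $(1,1)$, so $d=4$ is allowed. The viscosity may be arbitrarily small.

\subsection{Existing methods to differentiate the stationary distribution}

The algorithm of \cite{WS1} estimates $\nabla F$ by $Df(X_t)\nabla_\theta X_t$. This works when nearby trajectories contract \cite{WS2,AJLR}. For chaotic dynamics the estimate still has the correct mean, but its size grows exponentially. Positive Lyapunov exponents are expected for \eqref{ns} at small viscosity and have been proved for Galerkin truncations \cite{BP}. This growth is the main obstacle to optimizing turbulent flows \cite{OGF}. There are three standard responses to it.
\begin{itemize}
\item \emph{Finite differences.} These are biased, and their variance diverges as the step goes to zero. Even with the sticky coupling of \cite{DES}, the variance bound is inversely proportional to the step.
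\item \emph{Likelihood ratios.} The derivative is moved onto the noise, wholly \cite{GO} or in part \cite{Ni}. The resulting weight has a variance that grows with time, and cutting it off at a finite window introduces bias.
\item \emph{Couplings.} Unbiased estimates are available when one can simulate two copies of the chain which meet or contract \cite{Pflug,GR,WR}. We know of no such simulation method for \eqref{ns} with few forced modes. The contraction in \cite{HM08} is obtained by duality.
\end{itemize}

\subsection{An Exact Forward Propagation Algorithm}

Let $\Phi(x,\theta,W)$ be the solution of \eqref{sde} at time one. Fix paths $b_1,b_2,\dots:[0,1]\to\R^d$ which start at zero and have orthonormal derivatives in $L^2$. Put $\xi_j=\int_0^1\dot b_j\cdot dW$, and let $\partial_j$ denote differentiation with respect to $W$ in the direction $b_j$. The algorithm has two hyperparameters, an integer $n$ and a number $\delta>0$. Define $A_n:\R^n\to H$ and $R_n:H\to H$ by
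\[
A_nh=\sum_{j\le n}h_j\,\partial_j\Phi,\qquad R_n=(I+nA_nA_n^*)^{-1}.
\]
For $v\in H$ set
\begin{equation}\label{split}
h=nA_n^*R_nD_x\Phi\,v,\qquad S_nv=\sum_{j\le n}(\xi_jh_j-\partial_jh_j).
\end{equation}
Then $D_x\Phi\,v=R_nD_x\Phi\,v+A_nh$. The second term is the part of the perturbation that a change of the noise can reproduce. The vector $h$ minimizes $|D_x\Phi\,v-A_nh|^2+|h|^2/n$, so it is found from an $n\times n$ linear system.

We replace $\nabla_\theta X_t$ by a \emph{probe}. This is a linear functional on test functions of one of two kinds, and it has a \emph{mass} $m$:
\[
\begin{array}{lll}
\text{a tangent,}&\Tan(z,v)[\phi]=D\phi(z)v,&m=|v|;\\[2pt]
\text{a chord,}&\Ch(y,z,w)[\phi]=w\,(\phi(y)-\phi(z)),&m=\delta|w|.
\end{array}
\]
Here $w\in\R$, and we call $y,z\in H$ the base points. Two probes with masses $m_1,m_2$ are \emph{merged} at random:
\[
\pp_1\oplus\pp_2=\frac{m_1+m_2}{m_i}\,\pp_i\quad\text{with probability }\frac{m_i}{m_1+m_2},\qquad i=1,2 .
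\]
If both masses vanish we keep $\pp_2$. The result is a single probe with mass $m_1+m_2$ and mean $\pp_1+\pp_2$.

Let $V(x)=e^{\eta|x|^2}$, with $\eta$ as in Assumption \ref{ass}. A chord is \emph{short} if $|y-z|(V(y)+V(z))\le\delta$, and \emph{long} otherwise. We advance a probe $\pp$ to a random probe $K_\theta\pp$ as follows, using new independent Brownian paths $W$ and $W'$.
\begin{itemize}
\item[(a)] For a tangent $\Tan(z,v)$, put $y=\Phi(z,\theta,W)$ and $y'=\Phi(z,\theta,W')$. Return
\[
\Tan(y,R_nD_x\Phi\,v)\oplus\Ch(y,y',S_nv),
\]
where all derivatives are evaluated at $(z,\theta,W)$.
\item[(b)] For a long chord $\Ch(y,z,w)$, return $\Ch(\Phi(y,\theta,W),\Phi(z,\theta,W'),w)$.
\item[(c)] For a short chord $\Ch(y,z,w)$, draw $s$ uniformly from $[0,1]$ and apply (a) to the tangent $\Tan(z+s(y-z),\,w(y-z))$.
\end{itemize}

One probe serves all the parameters. It carries a label $i\in\{1,\dots,\ell\}$, and we read $\pp[\phi]$ as the vector in $\R^\ell$ whose only nonzero coordinate is the $i$th. The label is preserved by $K_\theta$, and in a merge the selected probe keeps its label. With $i_k$ uniform on $\{1,\dots,\ell\}$ and learning rates $\alpha_k$, the algorithm is
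\begin{align}
&\begin{aligned}
X_{k+1}&=\Phi(X_k,\theta_k,W_{k+1}),\qquad \bar X_{k+1}=\Phi(\bar X_k,\theta_k,\bar W_{k+1}),\\
\tilde X_{k+1}&=K_{\theta_k}\tilde X_k\ \oplus\ \Tan\Big(X_{k+1},\ \ell\,\frac{\partial\Phi}{\partial\theta^{i_k}}(X_k,\theta_k,W_{k+1})\Big),
\end{aligned}\label{state}\\
&\ \theta_{k+1}=\theta_k-2\alpha_k\,(f(\bar X_k)-\beta)\,\tilde X_k[f].\label{update}
\end{align}
The new tangent has label $i_k$, and all random inputs are independent. The initial values are deterministic, with $\tilde X_0=\Tan(X_0,0)$. The second trajectory $\bar X$ is taken from \cite{WS1}. Four elements of $H$ are kept between steps. Each step costs four nonlinear solves and a number of linearized solves that depends only on $n$.

\subsection{Contributions of this Paper}

We prove that $\tilde X_k[f]$ has exactly the mean of the usual forward propagation estimate, and that its moments stay bounded for all time. The bound holds however the parameters are adapted, so no gradient clipping is needed. It follows that $\nabla F$ is estimated at the Monte Carlo rate, with no logarithmic loss, and that \eqref{update} converges at the usual rates of stochastic gradient descent.

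We verify the hypotheses for \eqref{ns} at every viscosity. To our knowledge this is the first gradient estimate for those equations which is both exact and of bounded variance, and the first online optimization method for their stationary statistics with these rates. The hypotheses also hold for non-convex diffusions in $\R^d$ of the kind studied in \cite{AJLR,DES}.

The results have limits. The noise cannot be removed, and the equations over a unit of time are taken to be solved exactly. The admissible $n$ and $\delta$ and the constants are not explicit. The constants involve the time that two independent solutions need to come close, which will be very long at small viscosity. We make no claim of practical efficiency.

\subsection{Literature Review}

Forward propagation was analyzed for linear SDEs in \cite{WS1} and for globally contracting nonlinear SDEs in \cite{WS2}. Related algorithms have been analyzed for recurrent networks \cite{LSS} and interacting particles \cite{SKP}. For deterministic turbulence, \cite{OGF} replaces the tangent by a fixed finite difference and studies the method numerically.

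Several ingredients of our construction are known. The splitting \eqref{split} is a finite-rank form of the control that Hairer and Mattingly used to prove ergodicity of \eqref{ns} \cite{HM06}. Lemma \ref{contraction} is modeled on their proof of a spectral gap \cite{HM08}, from which Hairer and Majda derived linear response \cite{HMa}. Ni \cite{Ni} uses a damped tangent with a compensating weight as a numerical method. Chords are Pflug's weak derivatives \cite{Pflug}, and random merging is the pruning of \cite{ASSR}. The treatment of fluctuations by a Poisson equation is classical \cite{BMP}.

The new element is rule (c), which closes the cycle. Rule (a) creates chords, and chords do not decay. Turning short chords back into tangents removes them without bias, although their two ends never meet.

\subsection{Organization of Paper}

Section \ref{sec:main} states the results. Section \ref{sec:proof} proves the two general theorems, and Section \ref{sec:ns} verifies their hypotheses. The appendix contains the ergodic estimates.

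\section{Main Result}\label{sec:main}

We call a random field $Y(x,\theta)$ \emph{tame} if, for all $q,c>0$, there is a constant $C$ such that $\e|Y(x,\theta)|^q\le CV(x)^c$ for all $x$ and $\theta$. Sums and products of tame fields are tame. Constants never depend on $\theta$ or on the time index.

\begin{assumption}\label{ass}
There are $\eta>0$ and $\gamma\in(0,1)$ for which the following hold.
\begin{itemize}
\item[(1)] $\e V(\Phi(x,\theta,W))\le CV(x)^\gamma$.
\item[(2)] For every $n$ and every continuous $W$, the map $(x,\theta,h)\mapsto\Phi(x,\theta,W+\sum_{j\le n}h_jb_j)$ is $C^\infty$. The norm of each of its derivatives of positive order at $h=0$ is tame.
\item[(3)] For every $L$, $\ \sup_{|x|\le L,\,\theta}\e\|R_nD_x\Phi\|\to0$ as $n\to\infty$.
\item[(4)] For all $L,\epsilon>0$, $\ \inf_{|x|\le L,\,\theta}\prob(|\Phi(x,\theta,W)|\le\gamma|x|+\epsilon)>0$.
\item[(5)] $f$ is $C^\infty$, and $f$ and each of its derivatives are polynomially bounded.
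\end{itemize}
\end{assumption}

Condition (3) is approximate controllability of the linearized equation. Nothing is assumed about the sign of the Lyapunov exponents. We will see that $\pi_\theta$ is unique and that $F$ is smooth with bounded derivatives.

\begin{theorem}[Exact forward propagation]\label{exact}
Let Assumption \ref{ass} hold and let $p\ge4$. There is $n_0$, and for each $n\ge n_0$ there is $\delta_0>0$, such that for $0<\delta\le\delta_0$ the process \eqref{state} has the following properties.
\begin{itemize}
\item[(i)] For every adapted sequence $(\theta_k)$, $\ \sup_k\e|\tilde X_k[f]|^p\le C$.
\item[(ii)] If $\theta_k=\theta$ for all $k$, then for some $\lambda<1$ and every $k$,
\[
\e\tilde X_k[f]=\nabla_\theta\e f(X^\theta_k),\qquad |\e\tilde X_k[f]-\nabla F(\theta)|\le C\lambda^k .
\]
\item[(iii)] If $\theta_k=\theta$ for all $k$, then
\[
\e\Big|\frac1T\sum_{k<T}\tilde X_k[f]-\nabla F(\theta)\Big|^2\le\frac CT .
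\]
\end{itemize}
\end{theorem}

\begin{theorem}[Online optimization]\label{opt}
Under the conditions of Theorem \ref{exact}, run \eqref{state}--\eqref{update} with positive nonincreasing $\alpha_k$.
\begin{itemize}
\item[(i)] If $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, then $\nabla J(\theta_k)\to0$ almost surely.
\item[(ii)] If $\alpha_k=T^{-1/2}$, then $T^{-1}\sum_{k<T}\e|\nabla J(\theta_k)|^2\le CT^{-1/2}$.
\item[(iii)] Let $\alpha_k=c/(k+k_1)$ with $c,k_1>0$. Suppose that $\nabla J(\theta^*)=0$ and that all eigenvalues of $\nabla^2J(\theta^*)$ exceed $1/(2c)$. Then $\sqrt k\,(\theta_k-\theta^*)$ is bounded in probability on the event $\{\theta_k\to\theta^*\}$.
\end{itemize}
\end{theorem}

\begin{theorem}[Navier--Stokes]\label{nsthm}
Suppose that $\nu,g_j,\sigma_j$ are smooth and bounded, with bounded derivatives of all orders, and that $\nu$ and the $\sigma_j$ are bounded below by a positive constant. Let $(\dot b_j)$ be an orthonormal basis of $L^2([\frac12,1];\R^d)$, extended by zero. Then \eqref{ns} satisfies conditions (1)--(4). Hence Theorems \ref{exact} and \ref{opt} hold for \eqref{ns} and every $f$ satisfying (5).
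\end{theorem}

The energy, the enstrophy and the energy in any spectral band are admissible choices of $f$.

\section{Proof of Theorems \ref{exact} and \ref{opt}}\label{sec:proof}

Write $Z_k=(X_k,\bar X_k,\tilde X_k)$ and $G(x,\bar x,\tilde x)=2(f(\bar x)-\beta)\tilde x[f]$. Then
\[
\theta_{k+1}-\theta_k=\underbrace{-\alpha_k\nabla J(\theta_k)}_{\text{descent}}-\underbrace{\alpha_k\big(G(Z_k)-\nabla J(\theta_k)\big)}_{\text{fluctuation}} .
\]
We first show that $K_\theta$ is unbiased and contracting. This gives ergodic estimates and moment bounds, with which we solve the Poisson equation for the fluctuation.

Let $P_\theta\phi(x)=\e\phi(\Phi(x,\theta,W))$. For $a\in(0,\frac12]$ put $U=V^a$, and let $\mathcal B_r$ be the space of $C^r$ functions with finite norm
\[
\|\phi\|_r=\max_{0\le j\le r}\sup_x\|D^j\phi(x)\|/U(x).
\]
Condition (1) and Jensen's inequality give $\|U(\Phi)\|_{L^2}\le CU(x)^\gamma$. Hence, for some $C_0\ge1$ and every tame $Y$,
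\begin{equation}\label{drift}
P_\theta U\le\tfrac12U+C_0,\qquad \e[|Y|\,U(\Phi)]\le C_YU(x).
\end{equation}
The products $YU(\Phi)$ are locally bounded in $L^{3/2}$, and so uniformly integrable. This justifies the differentiations under the expectation below. In particular, the chain rule gives
\begin{equation}\label{loss}
\|\nabla_\theta^sP_\theta\phi\|_r\le C_{r,s}\|\phi\|_{r+s},\qquad r,s\ge0 .
\end{equation}

Let $\rho_n=\|R_nD_x\Phi\|$, so that $\rho_n\le\|D_x\Phi\|$. For each fixed tame $Y$,
\begin{equation}\label{small}
\sup_{x,\theta}\ U(x)^{-1}\,\e[\rho_n|Y|\,U(\Phi)]\longrightarrow0\qquad(n\to\infty).
\end{equation}
Indeed, the quantity in the supremum is at most $C\|\rho_n\|_{L^4}\|Y\|_{L^4}U(x)^{\gamma-1}$. By tameness this tends to zero as $|x|\to\infty$, uniformly in $n$. On a ball we use (3) and $\e\rho_n^4\le(\e\rho_n)^{1/2}(\e\|D_x\Phi\|^7)^{1/2}$. Only H\"older's inequality was used, so \eqref{drift} and \eqref{small} remain true when the factor $U(\Phi)$ is computed with a different Brownian path.

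Finally, the fields $R_nD_x\Phi$ and $S_n$ and all their derivatives are tame for fixed $n$. This follows from $\|R_n\|\le1$ and $\partial R_n=-nR_n\,\partial(A_nA_n^*)\,R_n$.

\begin{lemma}\label{unbiased}
For every probe $\pp$ and every $\phi\in\mathcal B_1$, $\ \e(K_\theta\pp)[\phi]=\pp[P_\theta\phi]$.
\end{lemma}

\begin{proof}
The vector $(\xi_1,\dots,\xi_n)$ is standard Gaussian and independent of $W-\sum_{j\le n}\xi_jb_j$. With this remainder fixed, $\partial_j=\partial/\partial\xi_j$. Gaussian integration by parts gives
\[
\e[D\phi(\Phi)A_nh]=\sum_{j\le n}\e\big[h_j\,\partial_j(\phi(\Phi))\big]=\e[\phi(\Phi)S_nv].
\]
Therefore
\begin{equation}\label{ibp}
DP_\theta\phi(z)v=\e\big[D\phi(\Phi)R_nD_x\Phi\,v+\phi(\Phi)S_nv\big].
\end{equation}
Taking $\phi=1$ shows that $\e S_nv=0$, so $\e[\phi(y')S_nv]=0$ by independence. Since merging preserves the mean, this proves the claim for rule (a). For rule (b) it is the definition of $P_\theta$. For rule (c), the first case gives the mean
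\[
\int_0^1DP_\theta\phi(z+s(y-z))\,w(y-z)\,ds=w\big(P_\theta\phi(y)-P_\theta\phi(z)\big).\qedhere
\]
\end{proof}

The next lemma is the main estimate.

\begin{lemma}\label{contraction}
Fix $p\ge1$ and $a\in(0,\frac12]$. For all large $n$, and then all small $\delta$, there are $\kappa\in(0,1]$, $\lambda<1$ and a function $\Gamma$ of the base points with the following properties. For a tangent at $z$, $\Gamma=U(z)$. For a chord with ends $y$ and $z$,
\begin{equation}\label{gamma}
1+\kappa\Sigma\le\Gamma\le2\Sigma,\qquad\text{where }\Sigma=U(y)+U(z).
\end{equation}
The function $N=m^p\,\Gamma$ satisfies $\e N(K_\theta\pp)\le\lambda N(\pp)$ for all $\pp$ and $\theta$.
\end{lemma}

\begin{proof}
\emph{Tangents.} The output of rule (a) has mass at most $(\rho_n+\delta\|S_n\|)|v|$. For any $\Gamma$ satisfying \eqref{gamma},
\[
\e N(K_\theta\Tan(z,v))\le2^p|v|^p\,\e\big[(\rho_n^p+\delta^p\|S_n\|^p)(U(y)+U(y'))\big].
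\]
Choose $n$ by \eqref{small} with $Y=\|D_x\Phi\|^{p-1}$, and then $\delta$ by \eqref{drift}, so that the right side is at most $\frac12|v|^pU(z)$. These choices do not depend on $\kappa$.

\emph{Short chords.} Since $V$ is convex and $V\ge U\ge1$, the tangent formed in rule (c) satisfies
\[
N\le|w|^p|y-z|^p(V(y)+V(z))\le(\delta|w|)^p\le N(\Ch(y,z,w)).
\]
The first case then gives contraction by the factor $\frac12$.

\emph{Long chords.} Choose $r_0>0$ so that every chord with $|y|,|z|\le r_0$ is short. Put $\gamma_1=(1+\gamma)/2$ and $r_i=r_0\gamma_1^{-i}$. Choose $M\ge1$ with $e^{a\eta r_M^2}\ge8C_0$. Write $r=\max(|y|,|z|)$, and use primes for values after rule (b).

Apply condition (4) to each end, with $L=r_M$ and $\epsilon=(\gamma_1-\gamma)r_0$. By independence there is $q\in(0,1]$ such that
\[
r\le r_i\quad\Longrightarrow\quad\prob(r'\le r_{i-1})\ge q,\qquad 1\le i\le M .
\]
For $r\le r_M$ let $\chi(r)=(q/2)^i$, where $i\ge0$ is the least index with $r\le r_i$. For $r>r_M$ let $\chi(r)=0$. Then $\e\chi(r')\ge2\chi(r)$ whenever $r>r_0$, and in particular for every long chord. Define
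\[
\kappa=\frac{(q/2)^M}{2C_0},\qquad\Gamma=2-\chi(r)+\kappa\Sigma .
\]
This satisfies \eqref{gamma} because $\Sigma\ge2$. By \eqref{drift},
\[
\e\Gamma'-\Gamma\le-\chi(r)-\tfrac12\kappa\Sigma+2\kappa C_0\le-\tfrac14\kappa\Sigma\le-\tfrac18\kappa\Gamma .
\]
The middle inequality uses $\chi(r)\ge2\kappa C_0$ when $r\le r_M$, and $\Sigma\ge8C_0$ when $r>r_M$. Rule (b) leaves the mass unchanged, so $\lambda=1-\kappa/8$ works in all three cases.
\end{proof}

These two lemmas yield the following ergodic estimates, which are proved in Appendix \ref{app}.

\begin{proposition}\label{ergodic}
The stationary distribution is unique, and $F$ is smooth and bounded with bounded derivatives of all orders. Let $\psi_k=P_\theta^kf-F(\theta)$. For each $a\in(0,\frac12]$ there is $\lambda<1$ such that
\[
\|\nabla_\theta^s\psi_k\|_1\le C_s\lambda^k\qquad\text{for all }s,k\ge0 .
\]
\end{proposition}

Next we bound the moments of the algorithm. Let $\mathcal V_k$ be the largest value of $V$ at the four solutions computed in the step that produces $Z_k$. Let $\mathcal V_0$ be its largest value at $X_0$, $\bar X_0$ and the base points of $\tilde X_0$.

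\begin{lemma}\label{moments}
Let $p\ge1$, and choose $n$ and $\delta$ as in Lemma \ref{contraction} with $a=1/(2p+2)$. For any deterministic $Z_0$ there is $C$ such that, for every adapted sequence $(\theta_k)$,
\[
\sup_k\e\big[\mathcal V_k+m(\tilde X_k)^p\big]\le C .
\]
\end{lemma}

\begin{proof}
Each of the four solves in the next step starts at a point where $V\le\mathcal V_k$. For rule (c) this holds by convexity. Thus $\e\mathcal V_{k+1}\le4C(\e\mathcal V_k)^\gamma$, and $\e\mathcal V_k$ is bounded.

Let $m_1,\Gamma_1$ belong to $K_{\theta_k}\tilde X_k$, and let $m_2,\Gamma_2$ belong to the new tangent in \eqref{state}. Both $\Gamma_i$ lie between $1$ and $\Lambda=4\mathcal V_{k+1}^a$. The mean of $N(\tilde X_{k+1})$ over the last merge is
\[
(m_1+m_2)^{p-1}(m_1\Gamma_1+m_2\Gamma_2).
\]
If $m_2\Lambda\le\epsilon m_1$, this is at most $(1+\epsilon)^pm_1^p\Gamma_1$. Otherwise it is at most $C_\epsilon m_2^p\Lambda^{p+1}$. By condition (2) and the choice of $a$,
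\[
\e[m_2^p\Lambda^{p+1}]\le C(\e m_2^{2p})^{1/2}(\e\mathcal V_{k+1})^{1/2}\le C .
\]
Lemma \ref{contraction}, applied conditionally on the past, now gives
\[
\e N(\tilde X_{k+1})\le(1+\epsilon)^p\lambda\,\e N(\tilde X_k)+C_\epsilon .
\]
Choose $\epsilon$ so that $(1+\epsilon)^p\lambda<1$, and recall that $N\ge m^p$.
\end{proof}

From now on $p\ge4$ is the exponent in Theorem \ref{exact}, and $n$ and $\delta$ are those of Lemma \ref{moments} for the exponent $2p$. For $Z=(x,\bar x,\tilde x)$, let $\mathcal V(Z)$ be the largest value of $V$ at $x$, $\bar x$ and the base points of $\tilde x$. For every $a$,
\begin{equation}\label{pairing}
|\tilde x[\phi]|\le C\,m(\tilde x)\,\mathcal V(Z)^a\,\|\phi\|_1 .
\end{equation}
Put $B(Z)=(1+m(\tilde x))\mathcal V(Z)^{1/8}$. Lemma \ref{moments} and the Cauchy--Schwarz inequality give
\begin{equation}\label{B}
\sup_k\e B(Z_k)^4\le C .
\end{equation}

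Let $Q_\theta$ be the transition kernel of \eqref{state} at a fixed parameter. It is discontinuous, because of the test for short chords. Its Poisson equations nevertheless have regular solutions, since only means enter them.

\begin{lemma}\label{poisson}
Let $G^0(Z)=\tilde x[f]$. There are functions $u^0_\theta$ and $u_\theta$ such that
\[
u^0_\theta-Q_\theta u^0_\theta=G^0-\nabla F(\theta),\qquad u_\theta-Q_\theta u_\theta=G-\nabla J(\theta),
\]
and $|G|+|u^0_\theta|+|u_\theta|+|\nabla_\theta u_\theta|\le CB$.
\end{lemma}

\begin{proof}
Start from $Z$ and keep $\theta$ fixed. Lemma \ref{unbiased}, and averaging over the label, give
\[
\e\tilde X_1[\phi]=\tilde x[P_\theta\phi]+(\nabla_\theta P_\theta)\phi(x).
\]
By induction and the product rule,
\begin{equation}\label{mean}
Q_\theta^kG^0(Z)=\tilde x[P^k_\theta f]+\nabla_\theta(P^k_\theta f)(x)=\nabla F(\theta)+s_k,
\end{equation}
where $s_k=\tilde x[\psi_k]+\nabla_\theta\psi_k(x)$. We have used that probes vanish on constants. At fixed $\theta$, the process $\bar X$ is independent of $(X,\tilde X)$. Hence
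\[
Q^k_\theta G(Z)-\nabla J(\theta)=2\psi_k(\bar x)\big(\nabla F(\theta)+s_k\big)+2(F(\theta)-\beta)s_k .
\]
Apply Proposition \ref{ergodic} and \eqref{pairing} with $a=1/16$. They bound $s_k$, the last expression, and their $\theta$-derivatives by $C\lambda^kB(Z)$. The case $k=0$ bounds $G$. Set
\[
u^0_\theta=\sum_{k\ge0}s_k,\qquad u_\theta=\sum_{k\ge0}\big(Q^k_\theta G-\nabla J(\theta)\big).
\]
Since $Q_\theta B<\infty$ by Lemma \ref{moments}, we may apply $Q_\theta$ term by term, which gives the two equations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Part (i) follows from \eqref{pairing} with $a=1/(2p)$, Lemma \ref{moments} and the Cauchy--Schwarz inequality. Part (ii) is \eqref{mean} with $\tilde x=0$, together with Proposition \ref{ergodic}. For (iii), write
\[
\sum_{k<T}\big(G^0(Z_k)-\nabla F(\theta)\big)=u^0_\theta(Z_0)-u^0_\theta(Z_T)+\sum_{k<T}\big(u^0_\theta(Z_{k+1})-Q_\theta u^0_\theta(Z_k)\big).
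\]
The last sum is a martingale. By \eqref{B}, its increments and the two boundary terms are bounded in $L^2$. The second moment of the left side is therefore at most $CT$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{opt}]
Define
\[
\hat\theta_k=\theta_k-\alpha_ku_{\theta_k}(Z_k),\qquad M_{k+1}=u_{\theta_k}(Z_{k+1})-Q_{\theta_k}u_{\theta_k}(Z_k).
\]
Then $\|\hat\theta_k-\theta_k\|_{L^2}\le C\alpha_k$, and the $M_k$ are martingale differences bounded in $L^2$. The Poisson equation gives
\begin{equation}\label{sgd}
\hat\theta_{k+1}=\hat\theta_k-\alpha_k\nabla J(\hat\theta_k)-\alpha_kM_{k+1}+E_k,
\end{equation}
where
\[
E_k=\alpha_k\big(\nabla J(\hat\theta_k)-\nabla J(\theta_k)\big)+\alpha_ku_{\theta_k}(Z_{k+1})-\alpha_{k+1}u_{\theta_{k+1}}(Z_{k+1}).
\]
We have $|\theta_{k+1}-\theta_k|\le C\alpha_kB(Z_k)$. So Lemma \ref{poisson} and \eqref{B} give $\|E_k\|_{L^2}\le C\epsilon_k$, where $\epsilon_k=\alpha_k^2+\alpha_k-\alpha_{k+1}$.

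If $\varphi$ has bounded first and second derivatives, Taylor's formula yields
\begin{equation}\label{taylor}
\varphi(\hat\theta_{k+1})-\varphi(\hat\theta_k)=-\alpha_k\big\langle\nabla\varphi(\hat\theta_k),\nabla J(\hat\theta_k)+M_{k+1}\big\rangle+E'_k,\qquad\e|E'_k|\le C\epsilon_k .
\end{equation}
Take $\varphi=J\ge0$, take expectations and sum. With a constant that depends on the learning rates only through an upper bound for $\alpha_0$,
\begin{equation}\label{sum}
\sum_{k<T}\alpha_k\,\e|\nabla J(\hat\theta_k)|^2\le C\Big(1+\sum_{k<T}\alpha_k^2\Big).
\end{equation}
Since $\nabla J$ is Lipschitz, (ii) follows.

For (i), \eqref{sum} shows that $\sum\alpha_k|\nabla J(\hat\theta_k)|^2<\infty$ almost surely. Now take $\varphi=|\nabla J|^2$ in \eqref{taylor}. Since $|\langle\nabla\varphi,\nabla J\rangle|\le C\varphi$, the drift terms are summable. The martingale is bounded in $L^2$, and $\sum\e|E'_k|<\infty$. Hence $\varphi(\hat\theta_k)$ converges almost surely, and the limit is zero because $\sum\alpha_k=\infty$. Also $\sum\e|\hat\theta_k-\theta_k|^2<\infty$, so $\hat\theta_k-\theta_k\to0$ almost surely. This proves (i).

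For (iii), choose $\tau>1/(2c)$ and $r>0$ such that
\[
\langle\nabla J(\theta),\theta-\theta^*\rangle\ge\tau|\theta-\theta^*|^2\qquad\text{for }|\theta-\theta^*|\le r .
\]
Fix $k_0$. Let $\Omega_k$ be the event that $|\hat\theta_j-\theta^*|\le r$ for $k_0\le j\le k$, and put $a_k=\e[|\hat\theta_k-\theta^*|^2\mathbf 1_{\Omega_k}]$. Here $\epsilon_k\le C\alpha_k^2$, so \eqref{sgd} gives
\[
a_{k+1}\le(1-2\tau\alpha_k)a_k+C\alpha_k^2 .
\]
As $2\tau c>1$, induction gives $a_k\le C(k_0)/k$. The events $\bigcap_k\Omega_k$ increase with $k_0$, and their union contains $\{\theta_k\to\theta^*\}$ up to a null set. Together with $\|\hat\theta_k-\theta_k\|_{L^2}\le C/k$, this proves (iii).
\end{proof}

\section{Applications of the Algorithm}\label{sec:ns}

\subsection{The Navier--Stokes Equations}

Let $\mathcal L_{s,t}$ be the derivative of $X_t$ with respect to $X_s$. Besides the classical well-posedness of \eqref{ns} and the existence of a stationary distribution, we use one published result.

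\begin{theorem}[Mattingly and Pardoux \cite{MP}; see also \cite{HM06,HM11}]\label{mp}
Consider \eqref{ns} with $g=0$, $\nu>0$ and all $\sigma_j\ne0$. For every initial condition in $H$ and every $t>0$, the Malliavin matrix of $X_t$ is almost surely injective. Equivalently, the map
\[
L^2([0,t];\R^d)\ni\dot b\ \longmapsto\ \int_0^t\mathcal L_{s,t}\sum_j\sigma_je_j\,\dot b^j(s)\,ds
\]
almost surely has dense range in $H$.
\end{theorem}

The conclusion also holds for $g\neq0$, because the mean force is a Cameron--Martin shift of $W$.

\begin{proof}[Proof of Theorem \ref{nsthm}]
In this proof $\|x\|=|\nabla x|\ge|x|$ for a vorticity field $x$. Let $\nu_0=\inf\nu$ and $\mathcal Q(x,y)=\mathcal Kx\cdot\nabla y$. We use
\begin{equation}\label{bilinear}
\langle\mathcal Q(x,y),y\rangle=0,\qquad|\mathcal Kx|_{L^\infty}\le C|x|^{1/2}\|x\|^{1/2},\qquad|\mathcal Q(x,y)|_{H^{-1}}\le C\|x\|\,|y| .
\end{equation}
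These follow from $\operatorname{div}\mathcal Kx=0$ and the embedding $H^{3/2}\subset L^\infty$.

\emph{Proof of (1).} It\^o's formula gives
\[
d|X|^2\le(-\tfrac32\nu_0\|X\|^2+C)\,dt+dM,\qquad d\langle M\rangle\le C_1|X|^2dt .
\]
Put $\varpi_t=e^{\nu_0(t-1)/2}$, $\gamma=\varpi_0$ and $\hat M=\int\varpi\,dM$. Then
\[
|X_1|^2+\nu_0\int_0^1\varpi_t\|X_t\|^2dt\le\gamma|x|^2+C+\hat M_1,\qquad\langle\hat M\rangle_1\le C_1\int_0^1\varpi_t\|X_t\|^2dt .
\]
Take $\eta=\nu_0/C_1$. Since $\e\exp(\eta\hat M_1-\frac12\eta^2\langle\hat M\rangle_1)\le1$,
\begin{equation}\label{expo}
\e\exp\Big(\eta|X_1|^2+\frac{\eta\gamma\nu_0}2\int_0^1\|X_t\|^2dt\Big)\le CV(x)^\gamma .
\end{equation}
This proves (1). Let $\mathcal E=C([0,1];H)\cap L^2(0,1;H^1)$. The first display, \eqref{expo} and the Burkholder--Davis--Gundy inequality show that $|X|_{\mathcal E}$ is tame.

\emph{Proof of (4).} Write $X=Y+\zeta$, where $\zeta_t=\sum_j(g_jt+\sigma_jW^j_t)e_j$. Then
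\begin{equation}\label{pathwise}
\partial_tY=\nu\Delta(Y+\zeta)-\mathcal Q(Y+\zeta,Y+\zeta),\qquad Y_0=x .
\end{equation}
Since $\zeta$ takes values in a fixed finite-dimensional space of smooth functions,
\begin{equation}\label{energy}
\frac d{dt}|Y|^2\le-2\nu_0\|Y\|^2+C(|\zeta|+|\zeta|^2)(1+|Y|^2).
\end{equation}
If $\sup_t|\zeta_t|$ is small enough, this gives $|X_1|\le e^{-\nu_0}|x|+\epsilon$ for all $|x|\le L$. That happens when each $W^j$ stays near the line $-g_jt/\sigma_j$. The slopes are bounded, so the probability is bounded below.

\emph{Proof of (2).} Consider the linear equation
\begin{equation}\label{linear}
\partial_t\psi=\nu\Delta\psi-\mathcal Q(X,\psi)-\mathcal Q(\psi,X)+r .
\end{equation}
By \eqref{bilinear} and Young's inequality,
\[
|\langle\mathcal Q(\psi,X),\psi\rangle|\le C\|\psi\|^{1/2}|\psi|^{3/2}\|X\|\le\tfrac14\nu_0\|\psi\|^2+C\|X\|^{4/3}|\psi|^2 .
\]
Hence \eqref{linear} is uniquely solvable, and Gronwall's lemma gives
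\begin{equation}\label{linbound}
|\psi|_{\mathcal E}\le\Xi\,\big(|\psi_0|+|r|_{L^2H^{-1}}\big),\qquad\Xi=C\exp\Big(C\int_0^1\|X_t\|^{4/3}dt\Big).
\end{equation}
Because $4/3<2$, the factor $\Xi$ is tame by \eqref{expo}.

The map $\mathcal Q$ is bounded from $\mathcal E\times\mathcal E$ to $L^2H^{-1}$. Apply the implicit function theorem to \eqref{pathwise}, in the space of $Y\in L^2H^1$ with $\partial_tY\in L^2H^{-1}$. It shows that $Y$ depends smoothly on $(x,\nu,\zeta)$.

Every derivative of $Y$ in $(x,\theta,h)$ solves \eqref{linear}. Its source $r$ is a finite sum of terms $\Delta\psi'$ and $\mathcal Q(\psi',\psi'')$ with bounded coefficients. Each of $\psi'$ and $\psi''$ is $X$, a derivative of $\zeta$, or a derivative of $Y$ of lower order. The derivatives of $\zeta$ are bounded by $C(1+\sup_t|W_t|)$. By induction and \eqref{linbound}, each derivative of $X$ is bounded by a polynomial in $\Xi$, $|X|_{\mathcal E}$ and $\sup_t|W_t|$. It is therefore tame.

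\emph{Proof of (3).} We first record two compactness facts. Take a bounded sequence of initial data and a convergent sequence of pairs $(\nu,\zeta)$. By \eqref{energy} and the Aubin--Lions lemma, a subsequence of the solutions converges in $L^2(0,\frac12;H)$. A further subsequence converges in $H$ at some time before $\frac12$, and hence at time $\frac12$ by continuous dependence. Since the laws of $\zeta$ are tight, the laws of $X_{1/2}$ for $|x|\le L$ and $\theta\in\R^\ell$ are tight in $H$. The same argument applied to \eqref{linear} shows that $\mathcal L=\mathcal L_{1/2,1}$ is a compact operator.

The paths $b_j$ vanish on $[0,\frac12]$. So $A_n$ and $\mathcal L$ depend only on $y=X_{1/2}$, on $(\nu,g,\sigma)$ and on the increments of $W$ after time $\frac12$. By Theorem \ref{mp}, the union of the ranges of the $A_n$ is almost surely dense. For $n\ge k$ and $h\in\R^k$,
\[
\langle R_nA_kh,A_kh\rangle\le|h|^2/n .
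\]
Since $0\le R_n\le I$, it follows that $R_n\to0$ strongly. The sequence $R_n$ is decreasing and $\mathcal L$ is compact, so $\|\mathcal L^*R_n\mathcal L\|$ decreases to zero almost surely.

The functions
\[
(y,\nu,g,\sigma)\longmapsto\e\min(1,\|\mathcal L^*R_n\mathcal L\|)
\]
are thus continuous and decrease to zero. By Dini's theorem they converge uniformly on compact sets. Now $\|R_n\mathcal L\|^2\le\|\mathcal L^*R_n\mathcal L\|$ and $\rho_n\le\|R_n\mathcal L\|\,\Xi$. By tightness, $\rho_n\to0$ in probability, uniformly over $|x|\le L$ and $\theta$. Since $\rho_n\le\Xi$ is bounded in $L^2$ on this set, (3) follows.
\end{proof}

\subsection{Non-convex Diffusions in $\R^d$}

\begin{proposition}
Let $H=\R^d$. Suppose that $\sigma$, $\sigma^{-1}$ and all derivatives of $\sigma$ are bounded, and that $\mu$ and each of its derivatives are polynomially bounded in $x$, uniformly in $\theta$. Suppose that $\langle\mu,x\rangle\le C-c|x|^2$ for some $c>0$, and that either
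\[
\langle\nabla_x\mu\,v,v\rangle\le C|v|^2\qquad\text{or}\qquad\|\nabla_x\mu\|\le C(1+|x|).
\]
Then conditions (1)--(4) hold, with $(b_j)$ as in Theorem \ref{nsthm}.
\end{proposition}

The first alternative includes the quartic double well at any temperature. The second includes the Lorenz-96 model.

\begin{proof}
In either case Gronwall's lemma for $|X-\sigma W|^2$ gives a global solution for every continuous $W$. Conditions (1) and (2) are proved as above, with $|X|$ in place of $\|X\|$ and with $\Xi=C\exp(C\int_0^1|X_t|dt)$.

For (3), work on the event $\sup_t|X_t|\le L'$, whose probability is uniformly close to one for large $L'$. There the matrices $\mathcal L_{s,1}\sigma$ are uniformly bounded and Lipschitz in $s$, with uniformly bounded inverses. They form a precompact family in $L^2$. So $A_nA_n^*$ converges uniformly to
\[
\int_{1/2}^1\mathcal L_{s,1}\sigma\sigma^*\mathcal L_{s,1}^*\,ds\ \ge\ c_{L'}I ,
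\]
and $\|R_n\|\le C_{L'}/n$ for large $n$. With the $L^2$ bound on $\rho_n$, this gives (3).

For (4), the straight path from $x$ to $0$ is produced by a control whose Cameron--Martin norm is bounded for $|x|\le L$. The path $W$ stays close to this control with probability bounded below, and then $|X_1|\le\epsilon$.
\end{proof}

\section{Conclusion}

Exponential growth of the tangent process does not rule out exact forward propagation. If the tangent may turn into a pair of solutions and back, it keeps its mean and has bounded moments. Optimization over the stationary distribution of the randomly forced two-dimensional Navier--Stokes equations can therefore be carried out online, in fixed memory, at the rates of ordinary stochastic gradient descent.

The main open question is quantitative. We do not know whether an exact estimate exists whose variance is polynomial in the Reynolds number and the mixing time. Rules for choosing $n$ and $\delta$ during the run, and the effect of discretization, also remain to be studied.

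\appendix

\section{Proof of Proposition \ref{ergodic}}\label{app}

The statement concerns only $P_\theta$, so we may choose $n$ and $\delta$ afresh in each step. Fix $a\in(0,\frac12]$.

\emph{Step 1: decay in $\mathcal B_1$.} Apply Lemma \ref{contraction} with $p=1$. By \eqref{gamma}, $|\pp[\phi]|\le C\|\phi\|_1N(\pp)$. Iterating Lemmas \ref{unbiased} and \ref{contraction} gives
\[
|\pp[P^k_\theta\phi]|\le C\lambda^k\|\phi\|_1N(\pp).
\]
For tangents and chords, respectively, this reads
\[
\|DP^k_\theta\phi(z)\|\le C\lambda^k\|\phi\|_1U(z),\qquad|P^k_\theta\phi(y)-P^k_\theta\phi(z)|\le C\lambda^k\|\phi\|_1(U(y)+U(z)).
\]
By \eqref{drift}, every stationary distribution satisfies $\int U\,d\pi_\theta\le2C_0$. Integrating over $z$, we obtain
\begin{equation}\label{gap}
\Big\|P^k_\theta\phi-\int\phi\,d\pi_\theta\Big\|_1\le C\lambda^k\|\phi\|_1 .
\end{equation}
The functions in $\mathcal B_1$ determine a measure, so $\pi_\theta$ is unique.

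\emph{Step 2: boundedness in $\mathcal B_r$.} Let $r\ge1$, and differentiate \eqref{ibp} a further $r-1$ times in the initial point. The only term containing $D^r\phi$ is
\[
\e\,D^r\phi(\Phi)[R_nD_x\Phi,D_x\Phi,\dots,D_x\Phi].
\]
By \eqref{small} with $Y=\|D_x\Phi\|^{r-1}$, its norm is at most $\frac12\|\phi\|_rU$ when $n$ is large. The other terms contain lower derivatives of $\phi$, with tame coefficients. Together with \eqref{drift} and \eqref{loss}, this gives
\[
\|P_\theta\phi\|_r\le\tfrac12\|\phi\|_r+C_r\|\phi\|_{r-1}.
\]
The powers of $P_\theta$ are uniformly bounded on $\mathcal B_0$ by \eqref{drift}. By induction on $r$, they are uniformly bounded on each $\mathcal B_r$.

\emph{Step 3: derivatives in $\theta$.} By condition (5), $f$ belongs to every $\mathcal B_r$. By \eqref{loss} and Taylor's formula, $\theta\mapsto P^k_\theta f$ is smooth in each $\mathcal B_r$ and obeys the product rule. A derivative of order $s$ is a sum of $k^s$ terms. Each term contains at most $s$ differentiated factors, separated by powers of $P_\theta$. Step 2 and \eqref{loss} therefore give
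\[
\|\nabla^s_\theta P^k_\theta f\|_1\le C_s(1+k)^s .
\]

Put $d_k=P^{k+1}_\theta f-P^k_\theta f$. By \eqref{gap}, $\|d_k\|_1\le C\lambda^k$. The Landau--Kolmogorov inequality on $\R^\ell$ states that
\[
\sup|\nabla^s\varphi|^2\le C_s\sup|\varphi|\,\sup|\nabla^{2s}\varphi| .
\]
Apply it to $d_k(x)/U(x)$ and $Dd_k(x)v/U(x)$, with $|v|=1$, as functions of $\theta$. This gives
\[
\|\nabla^s_\theta d_k\|_1\le C_s(1+k)^s\lambda^{k/2}.
\]
Since $\psi_k=-\sum_{j\ge k}d_j$, the stated bound holds with $\lambda^{1/3}$ in place of $\lambda$. Finally, $F(\theta)=f(0)-\psi_0(0)$, so $F$ is smooth and bounded with bounded derivatives. \qed

\end{document}
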